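\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\tr}{^{\prime}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}
\title{The degrees of freedom of non smooth marginal and context specific
independence models with a binary response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When an interaction is constrained in several marginal distributions, the
degrees of freedom of a conditional independence model can in general be found
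neither by counting equations nor by counting interactions. We determine them,
as the codimension within the strictly positive distributions, for every list
of marginal, conditional and context specific independencies between one binary
response and discrete covariates, whether or not the model is smooth. The
answer is a minimum over the partitions of the list and over finitely many
systems of linear equations with rational coefficients; an example shows that
the linear equations are needed. The same formula gives the local dimension at
every distribution, singular or not, where the response is independent of the
covariates. For ordinary conditional independencies it reduces, at almost every
point of complete independence, to an explicit count, which bounds from below
the degrees of freedom lost by any smooth relaxation of the model.
\end{abstract}
\end{frontmatter}

\section{Introduction}

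A conditional independence among discrete variables sets to zero a class of
log-linear interactions in one marginal distribution. If all the constraints
in a list fit into one hierarchical and complete marginal parameterization
\citep{BR}, the model is smooth and its degrees of freedom are the number of
constrained parameters; \citet{RBN} and \citet{FLM} give conditions for this to
happen. The count is no longer available when an interaction is constrained in
more than one marginal, and the model may then have singularities
\citep{DrtonCG,Evans}.

\citet{CF} deal with such lists by giving up some of the constraints, so that
an independence is required only in selected contexts. This leaves open how
large the original model is, and hence how much has been given up. The
difficulty is that the model may have several components, of different
dimensions, which meet where the jacobian of the constraints loses rank. Here
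we solve the problem for all lists in which the same binary variable, to be
called the response, forms one side of every independence. The other variables
may have any number of categories, the marginals need not be ordered and the
contexts are arbitrary. Four of the five motivating examples of \citet{CF} are
of this kind when their first variable is binary.

The closest earlier results come from algebra and from rigidity theory.
\citet{HHHKR} found the dimension of the variety defined by independencies of
a binary response when no variable is marginalized, and \citet{Rauh} extended
their description to any response. \citet{HMPS}, building on \citet{Raz},
found the dimension of the variety of lines in 3-space whose incidences are
prescribed by a graph. Over the complex numbers, their equations have the form
of independencies between two binary variables in contexts whose linear
relations are those of a graph. For an arbitrary list, a theorem of
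\citet{Lov77}, see also \citet{RW}, gives the number $\rho$ of independent
constraints when the distribution of the covariates is generic. It gives no
information on the components that lie over other distributions, and these can
be larger.

Our main result accounts for all components. It says that the largest dimension
is always reached by combining two simple operations: imposing the same linear
equations on the covariate table in both response groups, and pooling
independencies into blocks which share a probability of response. The formula
resembles those of \citet{HHHKR} and \citet{HMPS}, and also the matroid parity
formula of \citet{Lov80}. The proof uses two familiar devices, counting
transcendence degree and passing from two subspaces to their sum and
intersection; they are joined by an exchange inequality, Lemma \ref{le:exch}.
Without the first operation the formula returns $\rho$. We deduce that $\rho$
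is the local codimension at almost every point of complete independence, even
when the model is singular there. This is false for a response with three
categories.

Section 2 fixes the notation and writes the model in bilinear form. Section 3
starts from some examples, proves the dimension formula and describes the set
where it differs from $\rho$. Section 4 specializes to ordinary conditional
independencies, measures the cost of restoring smoothness and states what
remains open.

\section{Notations and preliminary results}

Let $X_1,\dots,X_d$ be discrete variables, where $X_j$ has categories
$0,\dots,r_j$ and $r_j\ge1$. The response $X_1$ is binary, except in Remark
\ref{re:poly}, and the remaining variables are called covariates. In
independence statements we write $j$ for $X_j$. Let $\Omega$ be the set of
configurations of the covariates and $n=|\Omega|$. A joint table is a pair
$p=(a,b)$ of strictly positive vectors in $\R^n$, holding the cells with $X_1=1$
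and with $X_1=0$. Our constraints are homogeneous, so we do not normalize $p$;
this has no effect on codimensions.

The proofs involve subspaces of $\C^n$. We identify a real subspace with its
complex span, and write $U\perp w$ if $u\tr w=0$ for all $u\in U$, without
conjugation. A subspace is {\it rational} if it has a basis in $\Q^n$.

\subsection{Statements about the response}

\begin{definition}
A statement $g$ is a family of non-empty events
$E_{g0},\dots,E_{gq_g}\subseteq\Omega$. It holds if $P(X_1=1\mid E_{gj})$ does
not depend on $j$. The union of the events is the support of $g$. The model
$\cM$ defined by a finite non-empty list $G$ of statements is the set of
strictly positive tables in which they all hold.
\end{definition}

The context specific independence $1\ci B\mid X_C=x_C$ is the statement whose
events are $\{X_B=x_B,\,X_C=x_C\}$ as $x_B$ varies. The ordinary independence
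$1\ci B\mid C$ consists of one such statement for each $x_C$. Covariates
outside $B\cup C$ are marginalized.

Let $e_{gj}\in\R^n$ be the indicator of $E_{gj}$, and let $K_g$ be the span of
$e_{g0},\dots,e_{gq_g}$. For a positive vector $w$ put
$$
t_{gj}(w)=\frac{e_{gj}\tr w}{e_{g0}\tr w},\qquad
h_{gj}(w)=e_{gj}-t_{gj}(w)\,e_{g0},\qquad j=1,\dots,q_g .
$$
For fixed $g$ the vectors $h_{gj}(w)$ span $K_g\cap w^\perp$, which has
codimension one in $K_g$. Let $H(w)=\sum_{g\in G}(K_g\cap w^\perp)$. Statement
$g$ says that $e_{gj}\tr a/e_{gj}\tr b$ is constant in $j$, that is,
$h_{gj}(b)\tr a=0$ for all $j$. Thus, for positive $a$ and $b$,
\begin{equation}
(a,b)\in\cM \iff H(b)\perp a . \label{eq:model}
\end{equation}

\subsection{Degrees of freedom}

The set $\cM$ is semialgebraic, so it has a well defined dimension. For
$p\in\cM$ let $\df(p)=2n-\dim(\cM\cap N)$, where $N$ is a sufficiently small
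open ball around $p$, and let
$$
\df(\cM)=2n-\dim\cM=\min_{p\in\cM}\df(p).
$$
We call $\cM$ smooth at $p$ if it is a differentiable submanifold near $p$. In
that case the likelihood ratio statistic against the saturated model is
asymptotically chi-squared with $\df(p)$ degrees of freedom. At a singular
point, $\df(p)$ still counts the parameters removed by the model, but the limit
need not be chi-squared \citep{DrtonLR}.

We use two standard properties of semialgebraic sets \citep{BCR}. First, a set
which projects onto a set of dimension $\delta_1$, with all fibres of dimension
at least $\delta_2$, has dimension at least $\delta_1+\delta_2$. Second, a set
of dimension $\delta$ has a projection on $\delta$ of the coordinates with
non-empty interior. It therefore contains a point whose coordinates generate a
field of transcendence degree at least $\delta$ over $\Q$.

\section{The dimension of the model}

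\subsection{Motivating examples}

All the variables in the following examples are binary.

\begin{example}\label{ex:1}
It is well known that the model $1\ci2$, $1\ci2\mid3$ is the union of
$1\ci(2,3)$ and $2\ci(1,3)$. It constrains only two interactions, $12$ and
$123$, but it has three degrees of freedom, one for each equation.
\end{example}

\begin{example}\label{ex:2}
Suppose that $1\ci2\mid C$ for $C=34,\,35,\,45$ and $345$. There are 20
equations and 8 constrained interactions. We will find that $\df(\cM)=15$.
\end{example}

In the next example even the generic rank of the equations gives the wrong
answer.

\begin{example}\label{ex:3}
Take five covariates and the three pairs of contexts
\begin{align*}
S_1&=\{X_2=0,X_3=0\}, & S_2&=\{X_2=0\}, & S_3&=\{X_3=0\},\\
T_1&=\{X_2=1,X_3=1\}, & T_2&=\{X_3=1\}, & T_3&=\{X_2=1\}.
\end{align*}
For $k=1,2,3$ and $j=3+k$, assume
$$
1\ci j\mid S_k,\qquad 1\ci j\mid T_k,\qquad 1\ci(2,3)\mid X_j=1 .
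$$
These are 15 linear equations in $a$, and they are independent for almost all
$b$. We will find that $\df(\cM)=14$.
\end{example}

\subsection{Setting up the formula}

For $P\subseteq G$ let $K_P=\sum_{g\in P}K_g$, and for a subspace
$U\subseteq\C^n$ let
$$
\kappa_P(U)=\dim K_P-\dim(K_P\cap U)=\dim(K_P+U)-\dim U .
$$

\begin{definition}
The cost of a subspace $U$ and a partition $\Pi$ of $G$ is
$$
c(U,\Pi)=2\dim U+\sum_{P\in\Pi}\{\kappa_P(U)-1\}.
$$
We put $c(U)=\min_\Pi c(U,\Pi)$ and
$$
\rho=c(\{0\})=\min_\Pi\sum_{P\in\Pi}(\dim K_P-1).
$$
A subspace $U$ is critical if $c(U)<c(W)$ for every proper subspace $W$ of $U$.
\end{definition}

The cost counts the equations of a particular submodel. Requiring $U\perp a$
and $U\perp b$ takes $2\dim U$ equations. A common probability of response on
all the events of a block $P$ then takes $\kappa_P(U)-1$ more. The null
subspace is critical. Every subspace $U$ contains a critical subspace whose
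cost is at most $c(U)$: take one of least dimension among the subspaces of $U$
with least cost.

\begin{lemma}\label{le:upper}
If $w$ is positive and $U\perp w$, then $\dim\{U+H(w)\}\le c(U)-\dim U$.
\end{lemma}
\begin{proof} See the Appendix. \end{proof}

The next lemma is the key step. It says that, if a subspace can be moved
without changing the terms of its cost, then a smaller subspace is strictly
cheaper.

\begin{lemma}\label{le:exch}
Let $\Pi$ be a partition of $G$, and let $U\ne\tilde U$ be subspaces of equal
dimension with $\kappa_P(U)=\kappa_P(\tilde U)$ for all $P\in\Pi$. Then
$c(U\cap\tilde U)\le c(U,\Pi)-1$.
\end{lemma}
\begin{proof} See the Appendix. \end{proof}

\begin{lemma}\label{le:crit}
There are finitely many critical subspaces. Each is rational, and is mapped
onto itself by every invertible linear map which preserves each $K_g$.
\end{lemma}
\begin{proof} See the Appendix. \end{proof}

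Let $\tau(w)$ be the transcendence degree over $\Q$ of the field generated by
all the ratios $t_{gj}(w)$. The subspace $H(w)$ has cost at most $2\dim H(w)$,
and each freely varying ratio allows us to save one unit.

\begin{lemma}\label{le:key}
For every positive $w$ there is a critical subspace $U\subseteq H(w)$ with
$$
c(U)\le 2\dim H(w)-\tau(w).
$$
\end{lemma}
\begin{proof} See the Appendix. \end{proof}

\subsection{The main result}

\begin{theorem}\label{th:main}
Let $X_1$ be binary and let $\cM$ be defined by any finite list of statements.
\begin{itemize}
\item[(i)] At every $p=(a,b)\in\cM$,
$$
\df(p)\ \ge\ \min\{c(U):\ U\perp a,\ U\perp b\},
$$
with equality if $X_1$ is jointly independent of the covariates under $p$.
\item[(ii)] The degrees of freedom of the model are
$$
\df(\cM)=\min_{U,\Pi}\Big[\,2\dim U+\sum_{P\in\Pi}\{\kappa_P(U)-1\}\Big],
$$
where $\Pi$ ranges over the partitions of the list and $U$ over the subspaces
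orthogonal to some positive vector.
\end{itemize}
In both minima $U$ may be restricted to the critical subspaces, which are
rational and finite in number.
\end{theorem}

\begin{proof}
The last assertion follows from Lemma \ref{le:crit}, because every subspace
contains a critical one of no greater cost.

We first prove the inequality in (i). Choose a ball $N$ around $p$ so small
that $\dim(\cM\cap N)=2n-\df(p)$, and that a critical subspace which is
orthogonal to both halves of some table in $N$ is also orthogonal to $a$ and
$b$. This is possible because there are finitely many critical subspaces. Take
$(\tilde a,\tilde b)\in\cM\cap N$ with transcendence degree at least
$2n-\df(p)$, and write $H=H(\tilde b)$. By (\ref{eq:model}), both $\tilde a$
and $\tilde b$ lie in $H^\perp$. This space has a basis of $n-\dim H$ vectors
whose entries belong to the field generated by the $t_{gj}(\tilde b)$.
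Expanding $\tilde a$ and $\tilde b$ in that basis gives
\begin{equation}
2n-\df(p)\le\tau(\tilde b)+2(n-\dim H). \label{eq:trdeg}
\end{equation}
By Lemma \ref{le:key} there is a critical $U\subseteq H$ with
$c(U)\le2\dim H-\tau(\tilde b)\le\df(p)$. This subspace is orthogonal to
$\tilde a$ and $\tilde b$, hence to $a$ and $b$.

Now suppose that $X_1$ is independent of the covariates, so that $a=\lambda b$.
Let $U\perp b$ be critical, and therefore real. For every $\tilde b\in U^\perp$
close to $b$, the table $(\lambda\tilde b,\tilde b)$ lies in $N$, and
$\lambda\tilde b$ belongs to the linear space $\{U+H(\tilde b)\}^\perp$. By
(\ref{eq:model}), all the vectors $\tilde a$ of this space which are close to
$\lambda\tilde b$ give tables $(\tilde a,\tilde b)\in\cM\cap N$. By Lemma
\ref{le:upper} the space has dimension at least $n-c(U)+\dim U$, while
$\tilde b$ varies in dimension $n-\dim U$. So $\dim(\cM\cap N)\ge2n-c(U)$,
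which completes (i).

For (ii), the inequality in (i) bounds every $\df(p)$ from below by the stated
minimum. If the minimum is attained at $U\perp w$ with $w$ positive, then
$(w,w)\in\cM$ and the bound is attained there, again by (i).
\end{proof}

\begin{example}
In Example \ref{ex:3}, the three independencies for a given $k$ are equivalent
to one statement. Its events are $S_k$, $T_k$ and the four events
$\{X_2=x_2,X_3=x_3,X_{3+k}=1\}$. Each of the three resulting spaces has
dimension 6, any two span 11 dimensions and all three span 16. Every partition
of these three statements has cost 15 at $U=\{0\}$, so $\rho=15$.

The difference $u$ between the indicators of $S_k$ and $T_k$ is the same for
all $k$, and it is orthogonal to the uniform table. Its span, with the
partition into singletons, has cost $2+3\times4=14$. Conversely
$\sum_P\kappa_P(U)\ge16-\dim U$, so $c(U)\ge13+\dim U\ge14$ whenever
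$U\ne\{0\}$. Hence $\df(\cM)=14$. This value is reached on tables where $S_1$
and $T_1$ are equally likely within each response group.
\end{example}

\subsection{The exceptional set}

The following lemma is the theorem of \citet{Lov77} on generic hyperplane
sections, in our notation. We include a proof because it follows in a few lines
from Lemma \ref{le:key}.

\begin{lemma}\label{le:generic}
For every positive $w$ we have $\dim H(w)\le\rho$, with equality on an open set
of full measure. If $p=(a,b)\in\cM$ and $\dim H(b)=\rho$, then $\cM$ is smooth
at $p$ and $\df(p)=\rho$.
\end{lemma}
\begin{proof} See the Appendix. \end{proof}

In particular $\rho$ depends only on $\cM$ and not on the list used to define
it. All singularities lie over the set where $\dim H(b)<\rho$, and this set
often contains the whole model of complete independence. Theorem \ref{th:main}
shows that $\df(p)$ can fall below $\rho$ only over a part of this set which is
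described by linear equations. Let $\cE$, the {\it exceptional set}, consist of
the positive vectors that are orthogonal to some non-null critical subspace. It
is contained in finitely many rational hyperplanes.

\begin{theorem}\label{th:exc}
Let $X_1$ be binary and let $p\in\cM$ have covariate table $w=a+b$.
\begin{itemize}
\item[(i)] If $w\notin\cE$, then $\df(p)\ge\rho$.
\item[(ii)] If $X_1$ is jointly independent of the covariates under $p$, then
$\df(p)=\rho$ when $w\notin\cE$, and $\df(p)<\rho$ when $w\in\cE$.
\item[(iii)] $\df(\cM)=\rho$ if and only if $\cE$ is empty. This is the case if
no configuration belongs to the supports of more than two statements.
\end{itemize}
\end{theorem}

\begin{proof}
A subspace orthogonal to $a$ and $b$ is orthogonal to $w$, and the converse
holds when $a$ and $b$ are proportional. A non-null critical subspace has cost
smaller than $\rho$. So everything except the last sentence follows from
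Theorem \ref{th:main}.

Assume the condition on the supports. We claim that changing a single entry
$w(x)$ of a positive vector changes $\dim H(w)$ by at most one. The space
$$
H^x=\sum_{g\in G}\{h\in K_g:\ h\tr w=0,\ h(x)=0\}
$$
does not depend on $w(x)$. To obtain $H(w)$ we add to $H^x$ one vector, with
$h(x)\ne0$, for each $g$ such that the functionals $h\mapsto h\tr w$ and
$h\mapsto h(x)$ are linearly independent on $K_g$. This property of $g$ does not
depend on $w(x)$, and it requires $x$ to be in the support of $g$. Thus
$\dim H(w)-\dim H^x$ is either 0 for all values of $w(x)$, or belongs to
$\{1,2\}$ for all of them. The claim follows.

Let $U$ be a critical subspace orthogonal to a positive vector. Choose $\dim U$
cells whose unit vectors, together with $U^\perp$, span $\R^n$. The vectors
obtained from the positive $w_0\in U^\perp$ by increasing these cells fill a
non-empty open set. By Lemma \ref{le:generic}, one of them has $\dim H=\rho$.
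For the corresponding $w_0$, the claim and Lemma \ref{le:upper} give
$\rho\le\dim H(w_0)+\dim U\le c(U)$. Hence $U=\{0\}$.
\end{proof}

\begin{remark}\label{re:null}
The tables of complete independence span $\R^n$. On any log-linear model for the
covariates which contains the main effects, a non-zero linear form is therefore
a non-zero analytic function of the parameters. So $\cE$ has measure zero
within each such model, including complete independence itself.
\end{remark}

\section{Ordinary conditional independence models}

Consider now distinct independencies $1\ci B_i\mid C_i$, $i=1,\dots,k$, with
$B_i$ non-empty, each imposed in all its contexts. For a non-empty group
$\cA\subseteq\{1,\dots,k\}$ let $C_\cA=\bigcap_{i\in\cA}C_i$ and
$$
\cD(\cA)=\{L:\ L\subseteq B_i\cup C_i\text{ for some }i\in\cA,\quad
L\not\subseteq C_\cA\}.
$$
For a class $\cD$ of sets of covariates, let
$\nu(\cD)=\sum_{L\in\cD}\prod_{j\in L}r_j$. This is the number of log-linear
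parameters in the interactions $1\cup L$, $L\in\cD$. The $i$th independence
constrains the interactions indexed by $\cD(\{i\})$. If repetitions are counted
once, the number of constrained parameters is
$$
\rho_0=\nu\Big(\bigcup_{i=1}^k\cD(\{i\})\Big).
$$
The symmetry between categories turns the minimum which defines $\rho$ into a
count of interactions.

\begin{lemma}\label{le:count}
With the minimum taken over the partitions of $\{1,\dots,k\}$ into groups $\cA$,
\begin{equation}
\rho=\min\sum_{\cA}\nu\{\cD(\cA)\}. \label{eq:count}
\end{equation}
\end{lemma}
\begin{proof} See the Appendix. \end{proof}

\begin{theorem}\label{th:ord}
Let $X_1$ be binary, let $\cM$ be defined by $1\ci B_i\mid C_i$, $i=1,\dots,k$,
and let $\rho$ be given by (\ref{eq:count}).
\begin{itemize}
\item[(i)] $\df(p)=\rho$ at almost every point $p$ of complete independence. If
the list uses at most two distinct conditioning sets, this holds at every such
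point, and $\df(\cM)=\rho$.
\item[(ii)] $\rho_0\le\rho\le2\rho_0-1$.
\item[(iii)] Let $p$ be any point of complete independence. A model which
contains $\cM$ and is smooth at $p$ has at most $\rho_0$ degrees of freedom at
$p$. The model $\cM$ itself is smooth at $p$ if and only if $\rho=\rho_0$.
\end{itemize}
\end{theorem}

\begin{proof}
The first part of (i) follows from Theorem \ref{th:exc}(ii) and Remark
\ref{re:null}. For the second, note that independencies with the same context
can be joined into one statement, because on each of their events the
probability of response equals that in the context. With two conditioning sets,
each configuration then lies in at most two supports, and Theorem
\ref{th:exc}(iii) applies.

For (ii), let $w$ be a product distribution on $\Omega$. The functions on
$\Omega$ split into the interaction spaces of the analysis of variance. These
are orthogonal under $w$, and the space indexed by $L$ has dimension
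$\prod_{j\in L}r_j$. The $i$th independence contributes to $H(w)$ the functions
of $X_{B_i\cup C_i}$ with zero mean given $X_{C_i}$, that is, the spaces with
$L\in\cD(\{i\})$. Hence $\dim H(w)=\rho_0$, and $\rho_0\le\rho$ by Lemma
\ref{le:generic}. Now choose the product distribution so that $w\notin\cE$ and
one of the ratios $t_{gj}(w)$ is transcendental. The subspace in Lemma
\ref{le:key} must be null, so $\rho\le2\rho_0-1$.

For (iii), write $p=(\lambda b,b)$. By (\ref{eq:model}), $\cM$ contains segments
through $p$ in all the directions $(\lambda v,v)$, $v\in\R^n$, and $(v,0)$,
$v\in H(b)^\perp$. These directions span $2n-\rho_0$ dimensions and are tangent
to any manifold containing $\cM$, which proves the first assertion. If
$\rho=\rho_0$, then $\cM$ is smooth at $p$ by Lemma \ref{le:generic}.
Conversely, if $\cM$ is smooth at $p$, its degrees of freedom are constant near
$p$. They equal $\rho$ by (i), and they are at most $\rho_0$.
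\end{proof}

Thus, near almost every point of complete independence, repeating interactions
always leaves the degrees of freedom below $2\rho_0$, however many marginals
are involved. At these points, any way of restoring smoothness by dropping
constraints, such as the restriction to selected contexts of \citet{CF}, loses
at least $\rho-\rho_0$ degrees of freedom. Table \ref{tab} gives the numbers for
the four motivating examples of that paper which fall in our class. Its last
row attains the upper bound in (ii).

\begin{table}[ht]
\centering
\caption{Equations, constrained parameters and the count (\ref{eq:count}) for
binary variables.}\label{tab}
\medskip
\begin{tabular}{llccc}
\hline
 & Independencies & Equations & $\rho_0$ & $\rho$\\
\hline
(a) & $1\ci2\mid C$ for $C=3,\,34$ & 6 & 4 & 6\\
(b) & $1\ci2\mid3$,\ \ $1\ci3\mid4$,\ \ $1\ci(2,3)\mid(4,5)$ & 16 & 12 & 15\\
(c) & $1\ci2\mid C$ for $C=34,\,35,\,345$ & 16 & 8 & 14\\
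(d) & $1\ci2\mid C$ for $C=34,\,35,\,45,\,345$ & 20 & 8 & 15\\
\hline
\end{tabular}
\end{table}

\begin{example}
We check that $\df(\cM)=\rho$ in models (a), (c) and (d). Here
$K_g=\R^2\otimes f_g$, where the first factor refers to $X_2$ and $f_g$ is the
indicator of the context. Every invertible map of the first factor preserves
each $K_g$. By Lemma \ref{le:crit}, a critical subspace therefore has the form
$U=\R^2\otimes U_0$, and
$$
c(U,\Pi)=4\dim U_0+\sum_{P\in\Pi}(2s_P-1),
$$
where $s_P$ is the rank of $\{f_g:g\in P\}$ modulo $U_0$. If $U$ is orthogonal
to a positive vector, no $f_g$ belongs to $U_0$.

Suppose that three contexts with $f_1+f_2=f_3$ are spread over two or three
blocks. One block contains exactly one of them, so merging these blocks lowers
$\sum s_P$ by at least one and does not raise the cost. After all such mergers
there remain at most $m$ blocks, where $m=2$ in (a) and (c), and $m=1$ in (d).
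Since $\sum s_P\ge n/2-\dim U_0$, the cost is at least $n-m$. This equals 6, 14
and 15 in the three models.
\end{example}

\begin{example}
The inequality in Theorem \ref{th:exc}(i) can be strict. In model (c), take a
table where, for both values of $x_3$, $P(X_1=1\mid x_3,x_4,x_5)$ varies with
$x_4$ but not with $x_5$, and $P(X_2=1\mid x_3,x_4,x_5)$ varies with $x_5$ but
not with $x_4$. By Example \ref{ex:1}, all nearby tables in $\cM$ have the same
form. They depend on $8+4+4$ parameters out of 32, so $\df(p)=16$, while
$\df(\cM)=14$.
\end{example}

\begin{remark}\label{re:poly}
Let $X_1$ have $I>2$ categories. Then (\ref{eq:model}) holds with $I-1$ vectors
in place of $a$. At a point of complete independence whose covariate table is
not in $\cE$, the proof of Theorem \ref{th:main} gives only
$$
\rho+(I-2)\rho_0\ \le\ \df(p)\ \le\ (I-1)\rho .
$$
For the lower bound, replace 2 by $I$ in (\ref{eq:trdeg}) and use
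$\dim H\ge\rho_0$ near $p$. For the upper bound, take $U=\{0\}$. The generic
count $(I-1)\rho$ can be wrong at every point of complete independence: in
Example \ref{ex:1} with $I=3$ it equals 6, but the submodel $2\ci(1,3)$ has
codimension 5.
\end{remark}

\begin{remark}
By Example \ref{ex:3}, the exceptional set may be non-empty when context
specific independencies are allowed. We know of no list of ordinary
independencies for which this happens, but we have not proved that there is
none. For a general ordinary list with three or more conditioning sets,
(\ref{eq:count}) is therefore established as the local value in Theorem
\ref{th:ord}(i) and as an upper bound on $\df(\cM)$. The exact value of
$\df(\cM)$ is the one given by Theorem \ref{th:main}(ii).
\end{remark}

\section*{Appendix}

\subsection*{Automorphisms of the complex field}

Every automorphism of a subfield of $\C$ extends to an automorphism of $\C$
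\citep{Yale}. An automorphism $\sigma$ of $\C$, applied to each coordinate, maps
a subspace $U\subseteq\C^n$ to a subspace $\sigma U$ of the same dimension, and
it preserves intersections. It maps each $K_P$ onto itself, because $K_P$ is
rational. Hence
\begin{equation}
\dim\sigma U=\dim U,\qquad \kappa_P(\sigma U)=\kappa_P(U)
\quad\text{for all }P\subseteq G. \label{eq:sigma}
\end{equation}
Only the rational numbers are fixed by all automorphisms. If $\sigma U=U$ for
every $\sigma$, then the reduced row echelon basis of $U$, being unique, is
fixed by every $\sigma$, and so $U$ is rational.

\subsection*{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma \ref{le:upper}]
For any partition $\Pi$ we have
$H(w)\subseteq\sum_{P\in\Pi}(K_P\cap w^\perp)$. The space $K_P\cap w^\perp$ has
dimension $\dim K_P-1$ and contains $K_P\cap U$, so adding it to $U$ raises the
dimension by $\kappa_P(U)-1$. Therefore
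$$
\dim\{U+H(w)\}\le\dim U+\sum_{P\in\Pi}\{\kappa_P(U)-1\}=c(U,\Pi)-\dim U .
$$
Minimizing over $\Pi$ gives the result.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:exch}]
Let $U^-=U\cap\tilde U$, $U^+=U+\tilde U$ and $j=\dim U-\dim U^-\ge1$. Then
$\dim U^+-\dim U^-=2j$. For each $P\in\Pi$, the spaces $K_P\cap U$ and
$K_P\cap\tilde U$ have the same dimension. Call $P$ fixed if they coincide, and
moving otherwise.

If $P$ is fixed, then $K_P\cap U^-=K_P\cap U$, so $\kappa_P(U^-)=\kappa_P(U)$.
If $P$ is moving, then $K_P\cap U^+$ is strictly larger than $K_P\cap U$, so
$\kappa_P(U^+)\le\kappa_P(U)-1$.

If all blocks are fixed, then $c(U^-,\Pi)=c(U,\Pi)-2j$ and we are done.
Otherwise let $\Pi^-$ be obtained by merging the moving blocks into a single
block $Q$. We have
\begin{align*}
\kappa_Q(U^-)&\le\dim(K_Q+U^+)-\dim U^-=2j+\kappa_Q(U^+)\\
&\le2j+\sum_{P\text{ moving}}\kappa_P(U^+)
\le2j+\sum_{P\text{ moving}}\{\kappa_P(U)-1\}.
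\end{align*}
It follows that
\begin{align*}
c(U^-,\Pi^-)&=2\dim U-2j+\sum_{P\text{ fixed}}\{\kappa_P(U)-1\}
+\kappa_Q(U^-)-1\\
&\le c(U,\Pi)-1 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:crit}]
Let $U$ be critical and choose $\Pi$ with $c(U)=c(U,\Pi)$. No other subspace
$\tilde U$ has the same dimension and the same values $\kappa_P$, $P\in\Pi$.
Indeed, by Lemma \ref{le:exch}, the proper subspace $U\cap\tilde U$ would then
be cheaper than $U$. So $U$ is determined by $\Pi$ and by finitely many
integers between 0 and $n$, and there are finitely many critical subspaces. By
(\ref{eq:sigma}), the same uniqueness gives $\sigma U=U$ for every
automorphism $\sigma$, so $U$ is rational. It applies equally to the image of
$U$ under an invertible linear map which preserves each $K_g$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:key}]
Write $H=H(w)$, and list the vectors $h_{gj}(w)$ in any order as
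$h_s=e_s-t_se_s^0$, $s=1,\dots,m$. Here $e_s$ and $e_s^0$ are indicators of
non-empty events. Let $F_s=\Q(t_1,\dots,t_s)$ and let $W_s$ be the span of
$h_1,\dots,h_s$, with $F_0=\Q$ and $W_0=\{0\}$. Define
$$
\mu_s=\min\{c(U):\ W_s\subseteq U\subseteq H\},
$$
where $U$ ranges over complex subspaces. Clearly $\mu_{s-1}\le\mu_s$. Since
$W_m=H$ and $\kappa_{\{g\}}(H)=1$ for every $g$, the partition into singletons
gives $\mu_m\le2\dim H$.

Suppose that $t_s$ is transcendental over $F_{s-1}$, and let $U$ and $\Pi$
attain $\mu_s$. There is an automorphism $\sigma$ of $\C$ which fixes every
element of $F_{s-1}$ and sends $t_s$ to $t_s+1$. The subspace $\sigma U$
contains $W_{s-1}$ and the vector $\sigma h_s=h_s-e_s^0$. If $\sigma U$ were
equal to $U$, then $U$ would contain $e_s^0$. This is impossible, because
$U\subseteq H$ is orthogonal to the positive vector $w$. So $\sigma U\ne U$,
and (\ref{eq:sigma}) and Lemma \ref{le:exch} give
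$c(U\cap\sigma U)\le\mu_s-1$. As
$W_{s-1}\subseteq U\cap\sigma U\subseteq H$, we obtain $\mu_{s-1}\le\mu_s-1$.

There are exactly $\tau(w)$ such indices $s$, so $\mu_0\le2\dim H-\tau(w)$. A
subspace of least dimension among those attaining $\mu_0$ is critical.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:generic}]
Lemma \ref{le:upper} with $U=\{0\}$ gives $\dim H(w)\le\rho$. Now let the
entries of $w$ be algebraically independent over $\Q$. Expanding $w$ in a basis
of $H(w)^\perp$, as in (\ref{eq:trdeg}), gives $n\le\tau(w)+n-\dim H(w)$, that
is, $\tau(w)\ge\dim H(w)$. No non-null rational subspace is orthogonal to $w$,
so Lemmas \ref{le:crit} and \ref{le:key} give
$\rho\le2\dim H(w)-\tau(w)\le\dim H(w)$. Hence some minor of order $\rho$ of the
matrix with columns $h_{gj}(w)$ is a non-zero rational function of $w$, and
equality holds on an open set of full measure.

If $\dim H(b)=\rho$, this matrix has constant rank near $b$. By
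(\ref{eq:model}), $\cM$ is then locally the union of a smooth family of linear
spaces of codimension $\rho$, one for each value of the second half of the
table.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:count}]
The statements are indexed by the pairs $(i,x_{C_i})$. For a group $\cA$ and a
configuration $y$ of $C_\cA$, let $P(\cA,y)$ be the set of pairs with $i\in\cA$
whose context agrees with $y$. For different $y$, the spaces $K_{P(\cA,y)}$ have
disjoint supports. Their sum is spanned by the functions of $X_{B_i\cup C_i}$,
$i\in\cA$, and its dimension is the sum of $\prod_{j\in L}r_j$ over the sets $L$
contained in some $B_i\cup C_i$, including the empty set. The number of
configurations $y$ is the same sum over $L\subseteq C_\cA$. Hence
$$
\sum_y\{\dim K_{P(\cA,y)}-1\}=\nu\{\cD(\cA)\},
$$
and it is enough to show that some optimal partition of the statements comes
from a partition into groups in this way.

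We use Corollary 3.2 of \citet{RW}: for a finite family of subspaces, exactly
one of the partitions which minimize $\sum_P(\dim K_P-1)$ has the least number
of blocks. Call it $\Pi$. Relabelling the categories of the covariates permutes
the spaces $K_g$ and preserves dimensions, so it permutes the blocks of $\Pi$.
For $P\in\Pi$, let $\cA(P)$ be the set of indices $i$ which occur in $P$.
Relabellings act transitively on the contexts of each independence. If $\cA(P)$
and $\cA(Q)$ meet, then $Q$ is therefore an image of $P$, and $\cA(P)=\cA(Q)$.
So these sets form a partition of $\{1,\dots,k\}$.

Fix $P\in\Pi$ and write $\cA=\cA(P)$. All the contexts in $P$ have the same
value $y$ on $C_\cA$. Otherwise, splitting $P$ according to that value would
keep the total dimension and increase the number of blocks, which would lower
the cost. If a covariate $j$ is not in $C_\cA$, there is an $i\in\cA$ with
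$j\notin C_i$. A relabelling of $X_j$ fixes every statement $(i,x_{C_i})$, and
hence maps $P$ onto itself. These relabellings act transitively on the
contexts, agreeing with $y$, of each independence in $\cA$. Thus $P=P(\cA,y)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bergsma and Rudas(2002)]{BR}
Bergsma, W.P., Rudas, T., 2002. Marginal models for categorical data.
Ann. Statist. 30, 140--159.

\bibitem[Bochnak et~al.(1998)]{BCR}
Bochnak, J., Coste, M., Roy, M.-F., 1998. Real Algebraic Geometry. Springer,
Berlin.

\bibitem[Colombi and Forcina(2014)]{CF}
Colombi, R., Forcina, A., 2014. A class of smooth models satisfying marginal
and context specific conditional independencies. J. Multivariate Anal. 126,
75--85. Examples are quoted from arXiv:1210.8050.

\bibitem[Drton(2009a)]{DrtonCG}
Drton, M., 2009a. Discrete chain graph models. Bernoulli 15, 736--753.

\bibitem[Drton(2009b)]{DrtonLR}
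Drton, M., 2009b. Likelihood ratio tests and singularities. Ann. Statist. 37,
979--1012.

\bibitem[Evans(2015)]{Evans}
Evans, R.J., 2015. Smoothness of marginal log-linear parameterizations.
Electron. J. Stat. 9, 475--491.

\bibitem[Forcina et~al.(2010)]{FLM}
Forcina, A., Lupparelli, M., Marchetti, G.M., 2010. Marginal parameterizations
of discrete models defined by a set of conditional independencies.
J. Multivariate Anal. 101, 2519--2527.

\bibitem[Herzog et~al.(2010)]{HHHKR}
Herzog, J., Hibi, T., Hreinsd\'ottir, F., Kahle, T., Rauh, J., 2010. Binomial
edge ideals and conditional independence statements. Adv. Appl. Math. 45,
317--333.

\bibitem[Hollering et~al.(2025)]{HMPS}
Hollering, B., Mazzucchelli, E., Parisi, M., Sturmfels, B., 2025. Varieties of
lines in 3-space. arXiv:2511.21333.

\bibitem[Lov\'asz(1977)]{Lov77}
Lov\'asz, L., 1977. Flats in matroids and geometric graphs. In: Combinatorial
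Surveys. Academic Press, London, pp. 45--86.

\bibitem[Lov\'asz(1980)]{Lov80}
Lov\'asz, L., 1980. Selecting independent lines from a family of lines in a
space. Acta Sci. Math. (Szeged) 42, 121--131.

\bibitem[Rauh(2013)]{Rauh}
Rauh, J., 2013. Generalized binomial edge ideals. Adv. Appl. Math. 50,
409--414.

\bibitem[Raz(2017)]{Raz}
Raz, O.E., 2017. Configurations of lines in space and combinatorial rigidity.
Discrete Comput. Geom. 58, 986--1009.

\bibitem[Raz and Wigderson(2019)]{RW}
Raz, O.E., Wigderson, A., 2019. Subspace arrangements, graph rigidity and
derandomization through submodular optimization. arXiv:1901.09423.

\bibitem[Rudas et~al.(2010)]{RBN}
Rudas, T., Bergsma, W.P., N\'emeth, R., 2010. Marginal log-linear
parameterization of conditional independence models. Biometrika 97,
1006--1012.

\bibitem[Yale(1966)]{Yale}
Yale, P.B., 1966. Automorphisms of the complex numbers. Math. Mag. 39,
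135--141.

\end{thebibliography}
\end{document}
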